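# A Short Convergence Proof for Rule Extraction from Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Fung, Sandilya and Rao for their algorithm that turns a linear classifier in $n$ features into disjoint axis-parallel rules. The theorem states that $t$ maximum-volume rules, extracted stage by stage, leave uncovered at most a fraction $(1-n!/n^n)^{(\log_n t)-1}$ of the decision region, and that any finite dataset in the interior of the region is covered in finitely many steps. The original proof computes the optimal rule and then establishes four lemmas. Our proof never computes the rule. It obtains both conclusions, with the same constants, by two substitutions into one first-order inequality.

**Categories and Subject Descriptors:** I.5.m [**Pattern Recognition**]: Miscellaneous

**General Terms:** Algorithms, Theory

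**Keywords:** Rule extraction, Linear classifiers, Volume maximization, Convergence.

## 1. INTRODUCTION

A linear support vector machine (SVM) labels an example by comparing a weighted sum of its features with a threshold. A rule that confines each feature to an interval is much easier to read. It is therefore useful to know how well a list of such rules can reproduce the classifier.

Fung, Sandilya and Rao [2] proposed a greedy method: remove a largest axis-parallel box from the decision region, split the rest into $n$ regions of the same kind, and repeat. Their convergence proof starts from a formula for the optimal box, obtained from the Karush–Kuhn–Tucker conditions by an iterative clipping procedure. Two lemmas use iterated integrals to find the volume of a simplex and to bound that of a truncated simplex. A third compares this bound with the formula and takes the worst case over the number of active constraints. A fourth uses the formula to bound distances to the hyperplane. We know of no other proof. A longer version of the paper appeared as [3]; we have seen only its abstract, so our comparisons refer to [2].

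We replace the formula and the four lemmas by one lemma, which needs no multipliers and no integration. If $z$ is the far corner of the optimal box, one differentiation gives $\sum_i x_i/z_i\le n$ on a set that contains the region. Applied to points of the region, this inequality bounds the volume. Applied to the points where the hyperplane meets the coordinate axes, it bounds the distances.

The inequality itself is classical. It goes back to Nash's bargaining solution [7] and is known in resource allocation as proportional fairness [4, 1]. Our second substitution adapts the familiar argument that this solution gives each of $n$ players at least $1/n$ of their best possible payoff. In convex geometry the inequality gives the finite-dimensional form of Lozanovskii's theorem [6], which places an unconditional convex body between a box and a cross-polytope. Our first substitution is the standard volume comparison based on that inclusion; see [8, Corollary 3.4] and [5, Section 3]. The two estimates we aim for, and the idea of counting rules by stages, are from [2]. Our contribution is to derive both estimates from this single inequality. None of the cited results is assumed in the proof.

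Section 2 describes the algorithm, and Section 3 contains the entire proof. Section 4 shows by examples that the conventions implicit in the proof in [2] are needed. Section 5 concludes.

A word on notation. Vectors are columns in $R^n$ with $n\ge2$, a prime denotes transposition, and inequalities between vectors hold in every component. We write $e$ for the vector of ones, $e^i$ for the $i$-th unit vector and $V(\cdot)$ for volume. Throughout,
$$\alpha=\frac{n!}{n^n}.$$

## 2. RULE EXTRACTION FROM HYPERPLANE CLASSIFIERS

Let $w'x=\gamma$ be the separating hyperplane. We treat the side $w'x<\gamma$; the other side is handled by negating $w$ and $\gamma$. As in [2], features of weight zero are discarded and features of negative weight are reflected, so that $w>0$.

A *cell* is a nonempty set of the form
$$C=\{x:\ l\le x<u,\ \ w'x<\gamma\}. \tag{1}$$
Its *slack* is $s(C)=\gamma-w'l>0$, which is the largest value of $\gamma-w'x$ on $C$. The region to be covered is a cell $I$. The region in [2] also includes the faces $x_i=u_i$, which changes neither its volume nor its interior.

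### 2.1 Volume Maximization Criterion

For a cell $C$, fix a solution $z$ of
$$\max_z\ \prod_{i=1}^n(z_i-l_i)\quad\text{s.t.}\quad l\le z\le u,\quad w'z\le\gamma. \tag{2}$$
A solution exists by compactness. It satisfies $z>l$, because $l+\varepsilon e$ is feasible for small $\varepsilon>0$. The *rule* of $C$ is the box
$$B=\{x:\ l\le x<z\}\subseteq C.$$

This is the rule defined by problem (8) of [2]. That problem first rescales the cell, which multiplies all volumes by a constant. It also imposes $w'z=\gamma$. A solution of (2) satisfies this equation whenever any feasible point does, since otherwise some $z_i$ could be increased.

### 2.2 The Algorithm

Sorting the points of $C\setminus B$ by the first coordinate at which they violate the rule partitions $C\setminus B$ into the sets
$$C_i=\{x\in C:\ x_j<z_j\ \text{ for } j<i,\ \ x_i\ge z_i\},\qquad i=1,\dots,n. \tag{3}$$
The nonempty sets $C_i$ are the *children* of $C$. A child $C_i$ is a cell with lower corner $l+(z_i-l_i)e^i$, so
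$$s(C_i)=s(C)-w_i(z_i-l_i). \tag{4}$$

**Algorithm 2.1 (rule extraction by stages [2]).**

1. *Set $\mathcal F_0=\{I\}$.*
2. *In stage $k=1,2,\dots$, extract the rule of every cell in $\mathcal F_{k-1}$, and let $\mathcal F_k$ be the set of children of these cells. Stop if $\mathcal F_k$ is empty.*

This is the process analyzed in [2, Section 5]. For a dataset $A$, the implementation ExtractRules [2, Algorithm 4.1] explores the same tree of cells depth first, up to a depth limit, and skips cells that contain no uncovered point of $A$. We prove the statement about datasets for both versions.

## 3. ALGORITHM CONVERGENCE PROPERTIES

The lemma describes a single extraction, and the theorem iterates it.

**Lemma:** Let $C$ be a cell with rule $B$. Then

(a) $V(B)\ge\alpha V(C)$;

(b) $s(C_i)\le(1-1/n)\,s(C)$ for every child $C_i$.

**Proof:** Translate so that $l=0$, and hence $\gamma=s(C)$. Call a point $x$ *admissible* if it satisfies the constraints of (2), except possibly those upper bounds $x_i\le u_i$ for which $z_i<u_i$.

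If $x$ is admissible, then $z+\varepsilon(x-z)$ is feasible for all small $\varepsilon\ge0$: the excepted constraints are strict at $z$, and the others hold by convexity. Since $z$ is optimal, the derivative of $\sum_i\log(z_i+\varepsilon(x_i-z_i))$ at $\varepsilon=0$ is at most zero. That is,
$$\sum_{i=1}^n\frac{x_i}{z_i}\le n\qquad\text{for every admissible }x. \tag{5}$$

(a) Every point of $C$ is admissible. By (5), the linear map $y_j=\sum_{i\le j}x_i/z_i$ therefore sends $C$ into $\{0\le y_1\le\dots\le y_n\le n\}$. This set has volume $n^n/n!$, since the $n!$ orderings of the coordinates divide $[0,n]^n$ into congruent pieces. The map is triangular with determinant $1/\prod_i z_i=1/V(B)$. Hence $V(C)/V(B)\le n^n/n!$.

(b) Since $C_i$ is nonempty, $z_i<u_i$, so $x=(\gamma/w_i)e^i$ is admissible. For this point (5) reads $w_iz_i\ge\gamma/n$. Now apply (4). ∎

**Theorem** (Fung, Sandilya and Rao [2])**:**

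(i) After Algorithm 2.1 has extracted $t\ge1$ rules, the uncovered part of $I$ has volume at most $(1-\alpha)^{(\log_n t)-1}\,V(I)$.

(ii) Every nonempty finite dataset $A\subseteq I$, and in particular every one in the interior of $I$, is covered in finite time. More precisely, put
$$\delta=\min_{x\in A}(\gamma-w'x)>0,\qquad L=\log_{1-1/n}\frac{\delta}{s(I)}.$$
Then $A$ is covered within $\lfloor L\rfloor+1$ stages, after fewer than $n^{L+1}$ extractions. The depth-first version also covers $A$ with fewer than $n^{L+1}$ extractions, if its depth limit allows $\lfloor L\rfloor+1$ levels.

**Proof:** By induction on $k$, using (3) and the lemma, the cells of $\mathcal F_k$ partition the part of $I$ left uncovered by the first $k$ stages, and
$$|\mathcal F_k|\le n^k,\qquad \sum_{C\in\mathcal F_k}V(C)\le(1-\alpha)^kV(I),\qquad s(C)\le(1-1/n)^ks(I)\ \text{ for } C\in\mathcal F_k. \tag{6}$$
In particular, the first $k$ stages extract at most $1+n+\dots+n^{k-1}<n^k$ rules.

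(i) Take $k=\lfloor\log_n t\rfloor$. Since $n^k\le t$, the first $k$ stages are complete. Since $k>(\log_n t)-1$, the volume bound in (6) gives the claim.

(ii) Take $k=\lfloor L\rfloor+1$. By (6), every cell of $\mathcal F_k$ has slack less than $\delta$ and so contains no point of $A$. Thus $A$ is covered by the rules of the first $k$ stages, which number fewer than $n^k\le n^{L+1}$. The depth-first version visits only cells that meet $A$, so it extracts a subset of these rules. It covers $A$ because, in these $k$ levels, it skips no cell that contains an uncovered point of $A$. ∎

The bound $n^{L+1}$ is the explicit rule count that appears within the proof in [2], so that estimate is recovered as well.

## 4. NUMERICAL EXAMPLES

Both constants in the lemma are sharp. For the simplex given by $l=0$, $u=w=e$ and $\gamma=1$, we have $z=e/n$, and equality holds in (a) and (b).

The statement of the theorem in [2] does not name the order of extraction or the criterion for choosing a rule. Its proof uses complete stages and volume maximization, as ours does. Two examples show that these conventions cannot simply be dropped. In both, $l=0$, $u=e$ and $\gamma=1$.

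### 4.1 The Order of Extraction

Let $n=2$ and $w=(1,1)'$. Then $\alpha=1/2$, and the bound in (i) is $2V(I)/t$. Every cell is a triangle whose two children are half-size copies of it.

Take the single data point $(1-2^{-9},2^{-10})'$. The cell reached by $j$ moves to the first child has lower corner $(1-2^{-j},0)'$, and it contains this point for $j\le9$. With a large enough depth limit, the depth-first version thus extracts nine rules without entering the second child of $I$. At least $V(I)/4$ is then uncovered, which exceeds $2V(I)/9$. So (i) fails for the depth-first version.

### 4.2 The Point Coverage Criterion

The second criterion of [2], its linear program (17), chooses $z$ to minimize $\sum_i\max(M_i-z_i,0)$ subject to $w'z=1$ and $0\le z\le e$. Here $M_i$ is the largest $i$-th coordinate in the dataset.

Let $w=(5,2,2)'$, and take the interior points $(0.01,\,0.4,\,0.01)'$ and $(0.01,\,0.01,\,0.4)'$. On the feasible set the objective is at least
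$$0.81-z_1-z_2-z_3=0.31+1.5\,z_1,$$
and it equals $0.31$ at $z=(0,\tfrac14,\tfrac14)'$. Every optimal solution therefore has $z_1=0$. The rule is then empty and the first child is $I$ itself, so no progress is ever made. Neither conclusion of the theorem holds for this linear program.

## 5. CONCLUSION & FUTURE DIRECTIONS

The convergence theorem for maximum-volume rule extraction follows from the single inequality (5). Testing it on a cell gives the volume fraction $n!/n^n$, and testing it on the axis intercepts of the hyperplane gives the contraction factor $1-1/n$. The argument does not depend on how problem (2) is solved.

Although both constants are sharp for one extraction, they need not be attained at every stage. We have not determined the exact rate at which the uncovered volume decreases with $t$. It would also be useful to find a modification of the point coverage linear program that is guaranteed to make progress.
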